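# Competitive Stateless Routing of Multi-Commodity Flows in Adversarial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stateless distributed algorithms are known to solve multi-commodity flow quickly once the network stops changing. We ask what they can guarantee if it never stops. We work in a fluid model in which an adversary sets capacities and demands in every round, and a full link drops the same fraction of all traffic that reaches it.

We give a deterministic stateless algorithm in which each source, essentially, splits its traffic in the proportions in which its previous traffic was delivered. Compare it with any clairvoyant plan that uses at most $1-\epsilon$ of every capacity, rejects volume $U^*$, and places or re-routes volume $R^*$. With $P$ paths per commodity and no delays, the volume that the algorithm fails to deliver and the volume that it re-routes are each at most
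$$(1+2\epsilon)\,U^*+O\big(\epsilon^{-1}\log(P/\epsilon)\big)\,R^*.$$
If all paths of at most $H$ hops among $m$ links are allowed, an update takes $O(mH)$ operations and the logarithm becomes $H\log(m/\epsilon)$. The bound on undelivered volume extends to unequal round-trip times, which then weight $R^*$.

For small $\epsilon$ and $P\ge\epsilon^{-12}$, the ratio is optimal up to a constant, even among centralized algorithms that have memory and see the capacities before routing. Our guarantee concerns total volume. This is forced: an algorithm that restores *every* commodity within $\mathrm{poly}(1/\epsilon)$ rounds of each change has a ratio exponential in $1/\epsilon$.

## 1 Introduction

We want to route many commodities through a network whose links fail, recover and come under attack, and whose demands come and go. The sources do not communicate. They should deliver nearly as much as a planner who knows the future, and they should move traffic not much more often than that planner has to.

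### 1.1 Stateless algorithms in a changing network

Awerbuch and Khandekar [AK07] gave a stateless algorithm that brings the maximum link load within $1+\epsilon$ of the optimum. Their motivation was dynamic. They single out re-routing around temporary bottlenecks as a basic unresolved problem, and they count local, incremental adjustment among the benefits of statelessness. Their theorem, however, describes a network that has stopped changing.

For a network that keeps changing, we ask for three properties.

- *Competitive delivery:* little more traffic is lost than the best offline plan rejects, apart from a charge for that plan's own re-routing.
- *Competitive re-routing:* the volume moved is also bounded by the cost of the best offline plan.
- *Containment:* trouble in one part of the network has little effect far away.

Fast convergence does not imply these properties. Take one unit of demand and two parallel links whose capacities alternate slowly between $(4,8)$ and $(8,4)$. An algorithm that tracks the minimum of the maximum load re-routes forever, although any fixed routing would do. We therefore replace both building blocks of [AK07].

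**Routing metric.** There are no congestion prices. The only signal is the fraction of traffic that survives a route.

**Flow control mechanism.** There is no speed limit and no inertia threshold. Traffic that was delivered keeps its route, and traffic that was lost is redistributed.

**Organization.** Sec. 2 defines the problem, Sec. 3 states the results, and Sec. 4 compares them with earlier work. Sec. 5 gives the algorithm and Sec. 6 explains its parameters. The proofs are in Appendices A–C.

## 2 The statement of the problem

**Routes.** The network has $m$ links. Commodity $i$ has a peak demand $d_i>0$, an integer round-trip time $\tau_i\ge1$, and a *route graph*. This is a finite acyclic digraph in which every node lies on a path from a root to a sink. Such a path is a *route*.

Each arc is labeled with a sequence of pairs (link, lag), where $0\le\text{lag}<\tau_i$. Traffic launched on a route in round $t$ crosses the listed links in order, each in round $t+\text{lag}$. One arc $\bot$ goes directly from the root to the sink and carries no links. Traffic assigned to $\bot$ is *rejected*. The network is *delay-free* if all $\tau_i=1$.

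There are two main examples.

- A list of $P$ allowed paths is represented by $P$ parallel arcs, together with $\bot$.
- In a delay-free network, all walks of at most $H\le m$ hops are represented by a layered graph with $O(mH)$ arcs. If links have propagation delays, a node also records the elapsed time.

A *table* $\pi$ gives a probability distribution on the arcs leaving each non-sink node. It defines the distribution $x(Q)=\prod_{a\in Q}\pi_a$ on routes $Q$.

**Computing model.** In round $t=1,\dots,T$, an adversary picks an activity $\lambda_i(t)\in[0,1]$ for each commodity. The commodity offers volume $\lambda_i(t)d_i$ and splits it by its current distribution $x_{i,t}$. Nothing is offered after round $T$.

The adversary also picks capacities $c_e(t)\in[0,\infty]$. Let $I_e(t)$ be the volume that reaches link $e$ in round $t$, having survived the earlier links of its route. The link drops a fraction $q_e(t)\in[0,1]$ of it, the same fraction for all traffic. Our upper bounds assume only that a link drops nothing until it is full:
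$$q_e(t)>0\quad\Longrightarrow\quad(1-q_e(t))\,I_e(t)\ge c_e(t).\tag{1}$$

An *ordinary* link has $q_e=\max\{0,1-c_e/I_e\}$, and $q_e=1$ if $c_e=0$. Consistent drop rates for ordinary links exist by Brouwer's theorem.

Condition (1) also covers attacks. A link that drops maliciously has capacity zero. If Byzantine sources bring volume $b$ to a link of physical capacity $C$, then (1) holds for the honest traffic with $c_e=\max\{C-b,0\}$.

By round $t+\tau_i$, source $i$ knows the drop rates that apply on its route graph to traffic launched in round $t$. An algorithm is *stateless* if the table for round $t+\tau_i$ depends only on these rates, on $\lambda_i(t)$, and on the table used in round $t$. The first $\tau_i$ tables are arbitrary.

**Offline plans.** A *plan* is a sequence of distributions $y_{i,t}$ on routes, chosen with knowledge of the whole input. Let $g_i(e,t)$ be the volume of commodity $i$ that the plan sends across $e$ in round $t$. The plan has *slack* $\epsilon$ if
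$$\sum_i g_i(e,t)\le(1-\epsilon)\,c_e(t)\qquad\text{for all }e,t.$$
Such a plan always exists, because a plan may reject traffic.

**Complexity measures.** Let $\|\cdot\|$ denote total variation distance.

- *Undelivered volume:* $U_i$ is the volume of commodity $i$ that the algorithm rejects or loses. $U_i^*$ is the volume that the plan rejects.
- *Re-routed volume:*
$$R_i=d_i\sum_{t\le T}\|x_{i,t+\tau_i}-x_{i,t}\|,\qquad R_i^*=d_i\Big(1+\sum_{t<T}\|y_{i,t+1}-y_{i,t}\|\Big).$$

The term $1$ in $R_i^*$ pays for the initial placement. The plan pays nothing merely because an activity or a capacity changes. When $\tau_i>1$, the quantity $R_i$ compares each routing with the one a round trip earlier. We omit the index $i$ for sums over all commodities.

**Notation 2.1** Every route has at most $h$ arcs, and every node has out-degree at most $\Delta$. Put
$$\Lambda=h\ln(1+4h\Delta/\epsilon).$$
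In the two examples above, $\Lambda=O(\log(P/\epsilon))$ and $\Lambda=O(H\log(m/\epsilon))$, respectively. Two commodities are *neighbors* if some link occurs in both route graphs. Distance in this neighbor graph is written $\operatorname{dist}(i,j)$.

## 3 Our results and techniques

**Theorem 3.1** *Let $0<\epsilon\le1/2$, and run the stateless algorithm of Sec. 5 from arbitrary tables. For every execution that satisfies (1), and every plan with slack $\epsilon$,*
$$\max\{U,R\}\;\le\;(1+2\epsilon)\,U^*+\frac{3\Lambda}{\epsilon}\sum_i\tau_iR_i^*.$$
*The inequality remains true when $U_i,R_i,U_i^*,R_i^*$ are multiplied by weights $\omega_i\ge0$, provided that $\omega_i\le(1+\epsilon/4)\,\omega_j$ for all neighbors $i,j$.*

An update takes a number of real operations linear in the size of the labeled route graph. The sources never see capacities. In a delay-free network the theorem applies to every interval of rounds, since the initial tables are arbitrary. In this sense the algorithm is self-stabilizing.

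**Corollary 3.2** *Under the assumptions of Theorem 3.1:*

(a) *If one fixed routing carries all the offered traffic with slack $\epsilon$, then $U$ and $R$ are at most $\frac{3\Lambda}{\epsilon}\sum_i\tau_id_i$, however large $T$ is.*

(b) *For every commodity $j$,*
$$\max\{U_j,R_j\}\le\sum_i(1+\epsilon/4)^{-\operatorname{dist}(i,j)}\Big((1+2\epsilon)U_i^*+\frac{3\Lambda}{\epsilon}\tau_iR_i^*\Big).$$

(c) *Against a plan that may use the full capacities, $U\le U^*+3\epsilon V+\frac{3\Lambda}{\epsilon}\sum_i\tau_iR_i^*$, where $V$ is the total offered volume.*

Part (b) is the containment property. The effect of a failure or an attack decays exponentially with the distance from the commodities that must react to it.

In the billboard model of [AK07], links drop nothing and display their loads. Let $\ell_e(t)$ be the load of link $e$, and let $O=\sum_{e,t}\max\{0,\ell_e(t)-c_e(t)\}$ be the total overflow.

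**Theorem 3.3** *Consider a delay-free billboard network whose routes cross at most $H$ links. The billboard version of the algorithm satisfies the unweighted bound of Theorem 3.1, with $U$ replaced by the rejected volume plus $O/H$.*

The next two theorems use ordinary links. The first shows that, for lists of paths, the factors $\log P$, $1/\epsilon$ and $\tau$ are needed simultaneously.

**Theorem 3.4** *Let $0<\epsilon\le1/16$ and $P\ge\epsilon^{-12}$. There is a delay-free network with one commodity and at most $P$ allowed paths for which the following holds. For every $n$ there is a distribution on inputs, each having a plan with slack $\epsilon$, $U^*=0$ and $R^*\le n$, on which every online algorithm has*
$$\mathbb E[U+R]\ge(n-1)\,\frac{\ln P}{512\,\epsilon}.$$
*The algorithm may be centralized and randomized, may have unlimited memory, and may see the capacities of a round before routing in it. For algorithms that learn capacities only $\tau\ge1$ rounds later, another such distribution gives $\mathbb E[U]\ge\tau(n-1)\ln P/(512\epsilon)$.*

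Theorem 3.1 bounds total volume. Unlike [AK07], it does not promise that every commodity, however small, is served soon after a change. The two guarantees are incompatible.

**Theorem 3.5** *Let $0<\epsilon\le1/24$ and $J=\lfloor1/(12\epsilon)\rfloor$. There is a delay-free network with $O(2^J)$ links, and two paths of constant length per commodity, for which the following holds.*

*Suppose that, whenever the input has been constant for $T_0$ rounds and can be carried in full with slack $\epsilon$, an algorithm delivers at least $1-\epsilon$ of every demand in the last of these rounds. Then for every $n$ there is an input on which $R\ge(n-1)2^J$, while some plan with slack $\epsilon$ has $U^*+R^*\le n(T_0+2)+2^{J+1}$.*

**Techniques.** The potential measures how little probability the tables give to the routes of the plan. When a source loses volume, renormalizing its table lowers the potential by almost that volume. When a link drops a fraction $q$, it raises the potential by $\ln\frac1{1-q}$ for each unit that the plan sends through it. These effects are tied together by one inequality. A link that drops is full, so
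$$c\,\ln\frac1{1-q}\;\le\;(1-q)I\cdot\frac{q}{1-q}\;=\;qI,\tag{2}$$
and $qI$ is exactly the volume dropped there.

The plan uses only $(1-\epsilon)c$. Hence each unit of loss lowers the potential by $\Omega(\epsilon)$, and only the plan's own costs can replenish it. Inequality (2) has no second-order error and holds for all $q<1$. This is why the sources can take full steps concurrently. The usual small-loss regret argument needs steps of order $\epsilon$ and gives $1/\epsilon^2$ for the lost volume.

A source must also be able to revive routes it has abandoned, without moving traffic when nothing is lost. With exponentially many routes, this has to be done in the table. Each node spreads a small share of its downstream loss over its arcs, and reports a correspondingly smaller loss upstream. With this discount the potential telescopes along every route.

| Reference | Changes allowed | Control | Guarantee |
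|---|---|---|---|
| [AK07] | none during convergence | distributed, stateless | maximum load, in $\tilde O(H)$ rounds for fixed $\epsilon$ |
| [GY02] | connections start and stop | distributed, one fixed path each | throughput |
| [BBLS23] | arbitrary | centralized, sees each change first | re-routing ratio $O(\epsilon^{-1}\log(P/\epsilon))$ |
| This paper | arbitrary | distributed, stateless, reacts afterwards | the same ratio for loss and re-routing; matching lower bound |

Figure 1: Comparison with existing work. The last two rows refer to lists of $P$ paths without delays.

## 4 Existing results

**Static networks.** The distributed algorithms of [AK07, AKR07, FRV06] converge on a fixed instance. Recent advances in sequential multi-commodity flow [CGS25] and distributed load balancing [BGW26] also concern fixed instances. The traffic engineering system of [GNM+26] adapts to changes by running ADMM with a coordinator.

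**Competitive re-routing.** The closest result is due to Bhattacharya, Buchbinder, Levin and Saranurak [BBLS23]. They maintain a point in a changing packing-covering polytope, violating the packing constraints by a factor of at most $1+\epsilon$. Their algorithm is memoryless, and its movement is $O(\epsilon^{-1}\log(d/\epsilon))$-competitive, where $d$ bounds the support of a covering constraint.

With one variable per path, this gives our re-routing ratio. However, their algorithm is centralized, sees each new constraint, and computes information projections before it continues. Our sources react only to past losses, once per round, and the adversary does not wait for them. The lower bounds that we know for their problem treat $\log d$ and $1/\epsilon$ separately. Remark C.2 shows that the product is necessary.

Earlier, [AAPW94] obtained logarithmic congestion with logarithmically many re-routings per circuit, centrally and with fixed capacities.

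**Flow control.** Garg and Young [GY02] analyze multiplicative rate updates driven by end-to-end loss, with fixed paths and capacities. Our model of proportional dropping follows theirs.

**Learning approaches.** The algorithm of [AHRK05] lets one sender compete with the best fixed path under attack. The papers [BEL06, LST16] relate the play of many learners to equilibria and to the price of anarchy.

We borrow several tools from this area.

- Mixing in proportion to loss comes from the variable-share method of Herbster and Warmuth [HW98]. Blum and Burch [BB00] applied sharing to movement costs.
- The backward pass modifies the weight pushing of Takimoto and Warmuth [TW03].
- A shifted logarithm at each node appears in [CL19].
- Interleaving copies of an algorithm to absorb delay is from [WO02].

The update also resembles proportional response [WZ07], and the random paths in Theorem 3.4 are in the spirit of [KY99]. The new steps in the upper bound are the use of (2) to couple all the sources at full step size, and the discounted backward pass.

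**Algorithms in the routers.** Queue-balancing algorithms [AL94, ABBS01] tolerate adversarial changes by storing traffic in large buffers. Our links store nothing.

## 5 Description of the algorithm

### 5.1 Re-routing by survival

Consider first a list of paths and a fully active source. Let $s(Q)$ be the fraction of traffic that survived route $Q$. For the rejection arc, the source pretends that $s(\bot)=1-\theta$. Let $\mu=\sum_Qx(Q)(1-s(Q))$ be the average loss. The next distribution is
$$x'(Q)=\frac{x(Q)\,s(Q)+\kappa\mu/(P+1)}{1-(1-\kappa)\mu}.$$
Apart from the small term $\kappa\mu/(P+1)$ and the treatment of $\bot$, this is the distribution of the traffic that was delivered. End-to-end acknowledgements suffice to compute it. For a general route graph, the same operation is applied at every node, starting from the sink.

### 5.2 Detailed description of the algorithm

The parameters are $\kappa=\epsilon/(4h)$ and $\theta=\epsilon/2$. We use the convention $0^0=1$.

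> 1. **Input:** the table $\pi$ used in round $t$, the activity $\lambda=\lambda_i(t)$, and the drop rates.
> 2. **Call** SURVIVAL and RESPLIT.
> 3. **Output:** the table $\pi'$, to be used in round $t+\tau_i$.

Figure 2: Procedure MAIN for commodity $i$.

> 1. For each arc $a\ne\bot$, set $s_a\leftarrow\prod(1-q_e(t+\text{lag}))$, over the pairs $(e,\text{lag})$ on $a$.
> 2. Set $s_\bot\leftarrow1-\theta$.
> 3. For each arc $a$, set $\sigma_a\leftarrow s_a^{\lambda}$.

Figure 3: Procedure SURVIVAL.

> 1. Set $Z(\text{sink})\leftarrow1$.
> 2. For every other node $v$, in reverse topological order:
>
>    (a) for each arc $a=(v,v')$, set $w_a\leftarrow\pi_a\sigma_aZ(v')$;
>
>    (b) set $M\leftarrow\sum_a w_a$, over these arcs, and $Z(v)\leftarrow M+\kappa(1-M)$;
>
>    (c) for each of these arcs, set $\pi'_a\leftarrow\big(w_a+\kappa(1-M)/\deg(v)\big)/Z(v)$.

Figure 4: Procedure RESPLIT. Here $\deg(v)$ is the out-degree of $v$.

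By induction, $0\le M\le1$ and $\kappa\le Z(v)\le1$. The values $\pi'_a$ at each node sum to one, so $\pi'$ is a table.

**Billboard version.** Set $q_e=1-c_e/\ell_e$ if $\ell_e>c_e$, and $q_e=0$ otherwise. In line 1 of SURVIVAL, use $s_a=\prod_{e\in a}(1-q_e)^{1/H}$.

## 6 The reasons for the parameters

**The exploration share $\kappa$.** Each node discounts its loss by $1-\kappa$, so a route discounts it by a factor of at least $1-\kappa h=1-\epsilon/4$. This uses a quarter of the slack. Another quarter pays for the weights $\omega_i$.

**The rejection rate $\theta$.** One unit of real loss lowers the potential by about $\epsilon/2$. Taking $\theta=\epsilon/2$ makes one unit of rejection count the same. This gives the coefficient $1+2\epsilon$ in front of $U^*$.

**The exponent $\lambda$.** A source reacts in proportion to its activity. This is why the plan need not be charged for changes in demand.

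## Summary, conclusions and open problems

In the fluid model with proportional dropping, independent stateless sources achieve the best competitive ratio that a centralized algorithm can achieve for lists of $P\ge\epsilon^{-12}$ paths, up to a constant factor.

Three questions remain open.

1. What is the best ratio when all paths of $H$ hops are allowed? Our lower bound uses a restricted list.
2. With delays, can the same bound hold for re-routing between consecutive rounds?
3. Can the fluid assumption be removed when each connection must use a single path?

## References

[AAPW94] B. Awerbuch, Y. Azar, S. Plotkin, O. Waarts. Competitive routing of virtual circuits with unknown duration. SODA 1994.

[ABBS01] B. Awerbuch, P. Berenbrink, A. Brinkmann, C. Scheideler. Simple routing strategies for adversarial systems. FOCS 2001.

[AHRK05] B. Awerbuch, D. Holmer, H. Rubens, R. Kleinberg. Provably competitive adaptive routing. INFOCOM 2005.

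[AK07] B. Awerbuch, R. Khandekar. Greedy distributed optimization of multi-commodity flows. PODC 2007; journal version in *Distributed Computing*.

[AKR07] B. Awerbuch, R. Khandekar, S. Rao. Distributed algorithms for multicommodity flow problems via approximate steepest descent framework. SODA 2007.

[AL94] B. Awerbuch, T. Leighton. Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks. STOC 1994.

[BB00] A. Blum, C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.

[BBLS23] S. Bhattacharya, N. Buchbinder, R. Levin, T. Saranurak. Chasing positive bodies. FOCS 2023.

[BEL06] A. Blum, E. Even-Dar, K. Ligett. Routing without regret. PODC 2006.

[BGW26] A. Bernstein, A. Gupta, Z. Wang. Distributed load balancing on unrelated machines. arXiv:2607.10075.

[CGS25] L. Chen, A. Graur, A. Sidford. Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373.

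[CL19] C. Coester, J. R. Lee. Pure entropic regularization for metrical task systems. COLT 2019.

[FRV06] S. Fischer, H. Räcke, B. Vöcking. Fast convergence to Wardrop equilibria by adaptive sampling methods. STOC 2006.

[GNM+26] A. Ghavidel, P. Namyar, N. Matni, W. Willinger, R. Govindan. Near-optimal online traffic engineering. arXiv:2605.16187.

[GY02] N. Garg, N. E. Young. On-line end-to-end congestion control. FOCS 2002.

[HW98] M. Herbster, M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[KY99] P. Klein, N. E. Young. On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. IPCO 1999.

[LST16] T. Lykouris, V. Syrgkanis, É. Tardos. Learning and efficiency in games with dynamic population. SODA 2016.

[TW03] E. Takimoto, M. K. Warmuth. Path kernels and multiplicative updates. *JMLR*, 2003.

[WO02] M. J. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inform. Theory*, 2002.

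[WZ07] F. Wu, L. Zhang. Proportional response dynamics leads to market equilibrium. STOC 2007.

# Appendix: Proofs

## A The effect of one update

### A.1 Potential definitions

Fix one commodity and one call of RESPLIT, with arbitrary factors $\sigma_a\in[0,1]$. Let $x$ and $x'$ be the route distributions of $\pi$ and $\pi'$. Put
$$\sigma(Q)=\prod_{a\in Q}\sigma_a,\qquad\mu=\sum_Qx(Q)\,(1-\sigma(Q)).$$
For an arc $a$ leaving node $v$, put $\delta_a=\kappa/\deg(v)$. The potential of a route $Q$ is
$$\Psi_\pi(Q)=\sum_{a\in Q}\ln\frac{1+\delta_a}{\pi_a+\delta_a}.$$
Each term lies between $0$ and $\ln(1+\Delta/\kappa)=\Lambda/h$. Hence $0\le\Psi_\pi(Q)\le\Lambda$ for every table.

### A.2 Movement and potential drop

**Lemma A.1** *We have $\|x'-x\|\le\mu$.*

*Proof.* For each arc $a=(v,v')$ we have $\pi'_a\ge\pi_a\sigma_aZ(v')/Z(v)$. Multiplying along a route gives
$$x'(Q)\ge\frac{x(Q)\sigma(Q)}{Z(\text{root})}\ge x(Q)\sigma(Q).$$
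So the total decrease in probability, which equals $\|x'-x\|$, is at most $\mu$. □

**Lemma A.2** *We have $1-Z(\mathrm{root})\ge(1-\epsilon/4)\,\mu$.*

*Proof.* Define $\mu(v)$ in the same way as $\mu$, using the paths from $v$ to the sink. Then $\mu(\text{sink})=0=1-Z(\text{sink})$. At every other node,
$$\mu(v)=\sum_{a=(v,v')}\pi_a\big[(1-\sigma_a)+\sigma_a\,\mu(v')\big],$$
$$1-Z(v)=(1-\kappa)\sum_{a=(v,v')}\pi_a\big[(1-\sigma_a)+\sigma_a\,(1-Z(v'))\big].$$
By induction on $j$, we get $1-Z(v)\ge(1-\kappa)^j\mu(v)$ whenever every path from $v$ to the sink has at most $j$ arcs. Finally, $(1-\kappa)^h\ge1-\kappa h=1-\epsilon/4$. □

**Lemma A.3** *For every route $Q$ with $\sigma(Q)>0$,*
$$\Psi_{\pi'}(Q)-\Psi_\pi(Q)\le\ln\frac1{\sigma(Q)}-(1-\epsilon/4)\,\mu.$$

*Proof.* Let $a=(v,v')$, and let $M$ be the sum computed at $v$. Since $Z(v)\ge M$ and $\sigma_aZ(v')\le1$,
$$(\pi'_a+\delta_a)Z(v)=w_a+\delta_a\big(1-M+Z(v)\big)\ge w_a+\delta_a\ge(\pi_a+\delta_a)\,\sigma_aZ(v').$$
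Multiply these inequalities along $Q$. The values of $Z$ telescope, and we obtain
$$\Psi_{\pi'}(Q)-\Psi_\pi(Q)\le\ln\frac1{\sigma(Q)}+\ln Z(\text{root}).$$
Now use $\ln Z\le-(1-Z)$ and Lemma A.2. □

## B Dynamics of the potential

Fix an execution and a plan with slack $\epsilon$. Let $\mu_{i,t}$ be the value of $\mu$ in the update for the traffic of round $t$, and put $K_i=d_i\sum_{t\le T}\mu_{i,t}$.

Let $X_i$ be the volume of commodity $i$ that the algorithm rejects. Let $L_i(e,t)$ be the volume of commodity $i$ dropped by link $e$ in round $t$, and let $L_i=\sum_{e,t}L_i(e,t)$. Then
$$U_i=L_i+X_i,\qquad\sum_iL_i(e,t)=q_e(t)I_e(t).$$

If $q_e(t)=1$, then (1) forces $c_e(t)=0$, so the plan sends nothing across $e$ in round $t$. We read the corresponding terms $0\cdot\infty$ as $0$.

### B.1 One commodity

**Lemma B.1** *We have $R_i\le K_i$ and $L_i+\theta X_i\le K_i$.*

*Proof.* The first claim follows from Lemma A.1.

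For the second, let $s(Q)=\prod_{a\in Q}s_a$, so that $\sigma(Q)=s(Q)^\lambda$. For $s,\lambda\in[0,1]$ we have $1-s^\lambda\ge\lambda(1-s)$. Hence
$$d_i\mu_{i,t}\ge\lambda_i(t)\,d_i\sum_Qx_{i,t}(Q)\,(1-s(Q)).$$
The routes other than $\bot$ contribute the volume launched in round $t$ that is dropped. The route $\bot$ contributes $\theta$ times the volume rejected in round $t$. Sum over $t$. □

**Lemma B.2** *For every commodity $i$,*
$$(1-\epsilon/4)K_i\le\sum_{e,t}g_i(e,t)\ln\frac1{1-q_e(t)}+\frac{\theta}{1-\theta}\,U_i^*+\Lambda\tau_iR_i^*.$$

*Proof.* Omit the index $i$, and set $y_t=y_T$ for $t>T$. Let $\pi_t$ be the table of round $t$, and define
$$B_t=d\sum_Qy_t(Q)\,\Psi_{\pi_t}(Q)\in[0,\Lambda d].$$

For $t\le T$, average Lemma A.3 over $Q\sim y_t$. This is allowed because $\sigma_t(Q)>0$ on the support of $y_t$: either $\lambda(t)=0$, or the route avoids links that drop everything. Then replace $y_t$ by $y_{t+\tau}$. Since $\Psi$ takes values in $[0,\Lambda]$, this costs at most $\Lambda d\,\|y_{t+\tau}-y_t\|$. Thus
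$$B_{t+\tau}-B_t\le d\sum_Qy_t(Q)\ln\frac1{\sigma_t(Q)}-(1-\epsilon/4)\,d\mu_t+\Lambda d\,\|y_{t+\tau}-y_t\|.$$

Sum over $t=1,\dots,T$ and bound the terms as follows.

- The left side sums to $\sum_{t=T+1}^{T+\tau}B_t-\sum_{t=1}^{\tau}B_t\ge-\tau\Lambda d$.
- By the triangle inequality, $\sum_{t\le T}\|y_{t+\tau}-y_t\|\le\tau\sum_{t<T}\|y_{t+1}-y_t\|$.
- For $Q\ne\bot$, the quantity $\ln(1/\sigma_t(Q))$ is $\lambda(t)$ times the sum of $\ln\frac1{1-q}$ over the link crossings of $Q$. These routes therefore contribute $\sum_{e,t}g(e,t)\ln\frac1{1-q_e(t)}$.
- The route $\bot$ contributes $U^*\ln\frac1{1-\theta}\le\frac\theta{1-\theta}U^*$.

The first two items together give the term $\Lambda\tau R^*$. □

### B.2 One link

**Lemma B.3** *For weights as in Theorem 3.1, and for all $e$ and $t$,*
$$\sum_i\omega_i\,g_i(e,t)\ln\frac1{1-q_e(t)}\le(1-3\epsilon/4)\sum_i\omega_i\,L_i(e,t).$$

*Proof.* The left side vanishes if $q=q_e(t)$ is $0$ or $1$, so assume $0<q<1$. Let $\bar\omega$ be the largest weight of a commodity whose route graph contains $e$.

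By the slack of the plan, the left side is at most $\bar\omega(1-\epsilon)\,c_e(t)\ln\frac1{1-q}$. By (1) and $\ln\frac1{1-q}\le\frac q{1-q}$,
$$c_e(t)\ln\frac1{1-q}\le q\,I_e(t)=\sum_iL_i(e,t).$$
All commodities that can use $e$ are neighbors, so $\bar\omega\le(1+\epsilon/4)\,\omega_i$ for each of them. Finally, $(1-\epsilon)(1+\epsilon/4)\le1-3\epsilon/4$. □

### B.3 Aggregating the commodities

*Proof of Theorem 3.1.* In this proof, $K,L,X,U,R,U^*$ denote sums weighted by $\omega_i$. Put $S=\sum_i\omega_i\tau_iR_i^*$. Lemmas B.2 and B.3 give
$$(1-\epsilon/4)K-(1-3\epsilon/4)L\;\le\;\frac\theta{1-\theta}\,U^*+\Lambda S.\tag{3}$$

Recall that $\theta=\epsilon/2$. We bound the left side of (3) from below in two ways, using Lemma B.1. Since $K\ge L$ and $K\ge R$, it is at least $\theta K\ge\theta R$. Since $K\ge L+\theta X$, it is also at least
$$\theta L+(1-\epsilon/4)\,\theta X\ge(1-\epsilon/4)\,\theta U.$$
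Therefore
$$\max\{U,R\}\le\frac1{1-\epsilon/4}\left(\frac{U^*}{1-\epsilon/2}+\frac{2\Lambda}{\epsilon}S\right)\le(1+2\epsilon)\,U^*+\frac{3\Lambda}\epsilon S,$$
where the last step uses $\epsilon\le1/2$. □

*Proof of Corollary 3.2.* For (a), the fixed plan has $U^*=0$ and $R_i^*=d_i$.

For (b), take $\omega_i=(1+\epsilon/4)^{-\operatorname{dist}(i,j)}$, with weight zero at infinite distance.

For (c), replace each $y_{i,t}$ by its mixture with $\bot$, giving $\bot$ weight $\epsilon$. The new plan has slack $\epsilon$ and re-routes no more than the old one. It rejects $U'=U^*+\epsilon(V-U^*)\le V$. Hence $(1+2\epsilon)U'\le U^*+3\epsilon V$. □

### B.4 The billboard model

*Proof of Theorem 3.3.* Let $\ell_i(e,t)$ be the load that commodity $i$ puts on $e$. Redefine $L_i(e,t)=q_e(t)\,\ell_i(e,t)/H$. Then $\sum_iL_i=O/H$.

A route $Q\ne\bot$ crosses at most $H$ links. By the inequality of arithmetic and geometric means,
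$$s(Q)=\prod_{e\in Q}(1-q_e)^{1/H}\le1-\frac1H\sum_{e\in Q}q_e.$$
So Lemma B.1 still holds.

Lemma B.2 holds with each $\ln\frac1{1-q_e}$ divided by $H$. Lemma B.3 holds with the same change, because $q_e>0$ implies $(1-q_e)\ell_e=c_e$. The argument of Sec. B.3 now applies as it stands. □

## C Lower bounds

### C.1 The ratio is optimal

Put $\gamma=8\epsilon\le1/2$ and $N=\lfloor\ln P/(2\gamma^2)\rfloor$. Then $N\ge\ln P/(4\gamma^2)$ and $N+1\le\ln P/\gamma^2$.

The network is a chain of $N$ stages. Stage $j$ consists of two parallel links, $(j,+1)$ and $(j,-1)$, so a path is a vector in $\{\pm1\}^N$. There is one commodity, with demand $1$ in every round.

Given a list of allowed paths, call $b\in\{\pm1\}^N$ *good* if some distribution on the list puts load at most $1/2-2\epsilon$ on every link $(j,-b_j)$.

**Lemma C.1** *There is a list of at most $P$ paths for which all but an $\epsilon/2$ fraction of the vectors $b$ are good.*

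*Proof.* Fix $b$, and draw paths $u^1,\dots,u^P$ independently and uniformly. Define
$$W_r=\prod_{j=1}^N(1+\gamma b_ju^r_j),\qquad A=\frac1P\sum_rW_r,\qquad A_j=\frac1P\sum_rW_r\,b_ju^r_j.$$
Then $W_r>0$, $\mathbb E A=1$ and $\mathbb E A_j=\gamma$. Also $\mathbb E W_r^2=(1+\gamma^2)^N\le\sqrt P$. So each of $A,A_1,\dots,A_N$ has variance at most $P^{-1/2}$.

By Chebyshev's inequality, the probability that one of them deviates from its mean by more than $\gamma/4$ is at most
$$\frac{16(N+1)}{\gamma^2\sqrt P}\le\frac{\ln P}{256\,\epsilon^4\sqrt P}\le\frac{12\,P^{-5/12}}{256\,\epsilon^4}\le\frac\epsilon2.$$
Here we used $\ln P\le12P^{1/12}$ and $P\ge\epsilon^{-12}$.

If none deviates, then $A_j/A\ge(3\gamma/4)/(1+\gamma/4)\ge\gamma/2$ for all $j$. The distribution proportional to $W_r$ then puts load $(1-A_j/A)/2\le1/2-2\epsilon$ on $(j,-b_j)$, so $b$ is good. Averaging over $b$ shows that a suitable list exists. □

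*Proof of Theorem 3.4.* Use the list of Lemma C.1. The input consists of $n$ phases of $N$ rounds. For each phase, draw a good vector $b$ uniformly and independently. In round $j$ of the phase, link $(j,-b_j)$ has capacity $1/2-\epsilon$, and all other capacities are infinite.

Since $1/2-2\epsilon\le(1-\epsilon)(1/2-\epsilon)$, one fixed distribution serves the whole phase with slack $\epsilon$. So some plan has $U^*=0$ and $R^*\le n$.

Consider a phase other than the first. Fix the earlier phases and the random bits of the algorithm. Let $z_j$ be the fraction of the demand that the algorithm assigned to paths through $(j,b_j)$ in the round *before* round $j$. Let $r_j$ be the volume it re-routes between these two rounds.

In round $j$ it delivers at most $(1/2-\epsilon)+z_j+r_j$. Hence its undelivered volume in that round, plus $r_j$, is at least
$$\xi_j=1/2+\epsilon-z_j.$$

Suppose for the moment that $b$ is uniform on all of $\{\pm1\}^N$. The routing before round $j$ is independent of $b_j$, so $\mathbb E z_j\le1/2$ and $\mathbb E\xi_j\ge\epsilon$. Also $\xi_j\le1$, so the vectors that are not good contribute at most $\epsilon N/2$ to $\mathbb E\sum_j\xi_j$. It follows that
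$$\mathbb E\Big[\sum_j\xi_j\ \Big|\ b\text{ is good}\Big]\ge\frac{\epsilon N}2\ge\frac{\ln P}{512\,\epsilon}.$$
Summing over the $n-1$ phases proves the first claim.

For the second claim, hold each capacity setting for $\tau$ rounds. The plan is unchanged. For uniform $b$, the routings in the $\tau$ rounds of stage $j$ are independent of $b_j$. Let $z_j$ now be their average fraction through $(j,b_j)$. These rounds leave volume at least $\tau\xi_j$ undelivered, and the same calculation applies. □

**Remark C.2** The construction also applies to the problem of [BBLS23]. Use variables $x(Q)\ge0$, one for each path in the list, with the covering constraint $\sum_Qx(Q)\ge1$. In round $j$, add the packing constraint that $(j,-b_j)$ carries at most $(1/2-\epsilon)/(1+\epsilon)$.

The offline distributions satisfy these constraints and move at most $2$ per phase in $\ell_1$. An online algorithm that may exceed the packing constraint by a factor $1+\epsilon$ must move at least
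$$\xi_j=\min\{1,\text{previous load on }(j,-b_j)\}-(1/2-\epsilon).$$
Again $\xi_j\le1$. The two links of a stage carry at least $1$ together, so $\mathbb E\xi_j\ge\epsilon$ for uniform $b$. The ratio is therefore $\Omega(\epsilon^{-1}\log d)$ for covering constraints of support at most $d$, whenever $\epsilon\le1/16$ and $d\ge\epsilon^{-12}$.

### C.2 Restoring every commodity is not competitive

*Proof of Theorem 3.5.* Take a complete binary tree of depth $J$. Each node $v$ has a link $e_v$ and a commodity of demand $1$ with two paths.

- The *up* path uses $e_v$.
- The *down* path uses the links of both children of $v$. If $v$ is a leaf, it uses a private link instead.

These links have capacity $1/(1-\epsilon)\le1+2\epsilon$. Links of infinite capacity join them into paths.

The input alternates $n$ times between two phases, each of $T_0$ rounds. In phase A, the link of the root has capacity $\epsilon$. In phase B, the private links have capacity $\epsilon$. Phase A can be carried with slack $\epsilon$ by sending everything down, and phase B by sending everything up. So the guarantee of the algorithm applies at the end of every phase.

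At the end of phase A, let $\mathrm{up}_v$ and $\mathrm{dn}_v$ be the volumes delivered on the two paths of $v$. Then $\mathrm{up}_v+\mathrm{dn}_v\ge1-\epsilon$ for every $v$. In particular $\mathrm{dn}_{\text{root}}\ge1-2\epsilon$.

For a child $w$ of $v$, the capacity of $e_w$ gives $\mathrm{up}_w+\mathrm{dn}_v\le1+2\epsilon$. Hence $\mathrm{dn}_w\ge\mathrm{dn}_v-3\epsilon$. So every leaf sends at least $1-2\epsilon-3J\epsilon\ge2/3$ down.

At the end of phase B, every leaf delivers at least $1-2\epsilon$ on its up path, so it sends at most $1/12$ down. Each of the $2^J$ leaves therefore re-routes at least $1/2$ in every phase after the first. This gives $R\ge(2n-1)2^{J-1}\ge(n-1)2^J$.

The plan sends everything up, except that it rejects the commodity of the root during phase A. It has slack $\epsilon$, with $U^*=nT_0$ and $R^*\le2^{J+1}+2n$. □
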